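# Sharp rates for sliced inverse regression based on $\mathbf L^p$-optimal quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single index model with an elliptically symmetric covariate $X\in\mathbf R^d$, $d\ge2$. Azaïs, Gégout-Petit and Saracco showed that replacing $X$ by its $\mathbf L^p$-optimal quantizer with $N$ points moves the sliced inverse regression direction by $O(N^{-1/d})$. We prove that, under their assumptions, the error is $o(N^{-1/d})$, and that for every $p\neq2$ no faster rate holds. For Lipschitz slice probabilities and compactly supported densities of class $C^\alpha$, we determine the best exponent. It is
$$\frac1d\,\min\Big\{2,\ \frac{(1+\alpha)(d+p)}{d+p+\alpha}\Big\}$$
for $p\ne2$, and $2/d$ for $p=2$. The lower bounds come from linear models with Gaussian noise whose index is not an eigenvector of the covariance matrix. Those with exponent below $2/d$ hold along a subsequence. All of them carry over to the forecasting error.

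## 1 Introduction

Dimension reduction methods describe the dependence of a real response $Y$ on a covariate $X\in\mathbf R^d$ through a few linear combinations of $X$. The simplest case is the single index model
$$Y=f(\beta'X,\epsilon),\tag{1}$$
where $f$ and $\beta$ are unknown and $\epsilon$ is independent of $X$. Sliced inverse regression (SIR; Duan and Li, 1991) cuts the range of $Y$ into slices $S_1,\dots,S_H$. Write $\hat Y$ for the label of the slice containing $Y$, and $\Sigma=\mathrm{Var}(X)$. For elliptical $X$, the range of $\Sigma^{-1}\mathrm{Var}(\mathbf E[X|\hat Y])$ is contained in the line spanned by $\beta$.

Azaïs, Gégout-Petit and Saracco (2012), cited below as AGS, replace $X$ by its projection $\hat X^N$ on an $\mathbf L^p$-optimal grid of $N$ points. They approximate the direction of $\beta$ by a principal eigenvector of
$$\Sigma^{-1}\hat\Gamma_N,\qquad \hat\Gamma_N=\mathrm{Var}\big(\mathbf E[\hat X^N|\hat Y]\big).$$
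Let $\theta_N\in[0,\pi/2]$ be the angle between the two directions. Theorem 4 of AGS gives $\theta_N=O(N^{-1/d})$ for every $p\ge1$, and their Theorem 5 deduces a forecasting bound.

One could hope for the square of this rate, because $\theta_N$ depends only on averages of $X-\hat X^N$. For $p=2$, the stationarity property $\mathbf E[X|\hat X^N]=\hat X^N$ makes smooth averages of order $N^{-2/d}$ (Pagès, 1998). Lemaire, Montes and Pagès (2020) refine this for one-dimensional and product quadratic quantizers. For uniform scalar quantizers, Marco and Neuhoff (2005) relate the correlation between input and error to the regularity of the density. For general $p$, Graf, Luschgy and Pagès (2008, 2012) control the size of $X-\hat X^N$ and of the cells. We know of no earlier lower bound on smooth averages of the signed error that separates $p\ne2$ from $p=2$.

We show that the hope fails for every $p\ne2$. There are elliptical laws whose globally optimal grids are displaced from the means of their cells in a coherent direction. We also find exactly how much smoothness of the density removes this effect.

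Section 2 collects facts on quantization. Section 3 states the bounds on $\theta_N$, and Section 4 applies them to forecasting. Section 5 describes the main example. The proofs are in the Appendix.

## 2 Some facts about optimal quantization

Throughout, $d\ge2$, $p\ge1$ and $h=N^{-1/d}$. Given a finite grid in $\mathbf R^d$, let $\pi(x)$ be a grid point nearest to $x$ in Euclidean norm, and let $\Delta(x)=|x-\pi(x)|$. The closed Voronoi cell of a grid point $a$ is denoted by $V_a$; it is convex.

For a finite measure $\mu$, let $Q_N(\mu)$ be the minimum of the distortion $\int\Delta^p d\mu$ over grids of at most $N$ points. If $\mu$ has a density and the grid is optimal, then $a$ minimizes $b\mapsto\int_{V_a}|x-b|^pd\mu$. Hence
$$\int_{V_a}|x-a|^{p-2}(x-a)\,d\mu(x)=0.\tag{2}$$
For $p=2$ this is stationarity. The proof in AGS invokes stationarity for every $p$. It fails in general for $p\ne2$, but their rate remains true by Theorem 3 below.

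We use two classical results (Graf and Luschgy, 2000, Theorems 6.2 and 7.5), which also hold for $d=1$.

**Theorem 1.** *Let $\mu$ have a finite moment of some order greater than $p$, and let $\rho$ be the density of its absolutely continuous part.*

*(a) $N^{p/d}Q_N(\mu)\to J\big(\int\rho^{d/(d+p)}\big)^{(d+p)/d}<\infty$, where $J>0$ depends only on $d$ and $p$.*

*(b) If $\mu=\rho\,dx\ne0$, the uniform laws on optimal $N$-grids converge weakly to the law with density proportional to $\rho^{d/(d+p)}$.*

The next lemma is a form of the micro–macro inequalities of Graf, Luschgy and Pagès (2008, 2012). We need constants that are uniform in $\mu$, so Appendix A.1 recalls the argument.

**Lemma 2.** *Let $\mu$ have mass at most $M_0$ and an infinite support contained in a closed ball $B_0$. Every optimal $N$-grid lies in $B_0$ and has the following properties.*

*(a) There is $K=K(d,p,B_0,M_0)$ such that*
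$$t^p\,\mu\big(B(x,t/4)\big)\le Kh^{d+p}\quad\text{whenever }0<t\le\Delta(x).\tag{3}$$

*(b) If $N\ge2$ and $\mu$ dominates Lebesgue measure on a ball $B_1$, deleting any grid point raises the distortion by at least $K_1h^{d+p}$, where $K_1=K_1(d,p,B_1)>0$.*

For any grid in $B_0$, property (3) implies
$$\mu(\Delta>t)\le C(h/t)^{d+p},\qquad\text{and hence}\qquad\int\Delta^2d\mu\le Ch^2.\tag{4}$$
Indeed, for $t\le\operatorname{diam}B_0$, cover $B_0$ by $Ct^{-d}$ balls of radius $t/8$ and apply (3) to those that meet $\{\Delta>t\}$.

Finally, $x-\pi(x)$ is almost everywhere the gradient of $\Delta^2/2$. So, for any grid and any compactly supported Lipschitz vector field $W$,
$$\int (x-\pi(x))'W(x)\,dx=-\frac12\int\Delta^2\operatorname{div}W\,dx.\tag{5}$$

## 3 Rates for the direction of $\beta$

The slices are fixed and have positive probabilities $P_j$. Put $g_j(t)=\mathbf P(f(t,\epsilon)\in S_j)$. The assumptions of AGS are the following.

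- $(\mathcal A_1)$ The law of $X$ is elliptically symmetric and gives no mass to hyperplanes. Moreover $X\in\mathbf L^{p+\delta}\cap\mathbf L^q$ for some $\delta>0$, where $1/p+1/q=1$.
- $(\mathcal A_2)$ $\mathrm{Cov}(\beta'X,\mathbf 1_{Y\in S_j})\ne0$ for some $j$.

**Theorem 3.** *Under $(\mathcal A_{1\to2})$, $\theta_N=o(N^{-1/d})$ for every choice of optimal grids.*

Appendix A.2 contains the proof. To go further we introduce two regularity assumptions.

- $(\mathcal A_3)$ The functions $g_j$ are Lipschitz.
- $(\mathcal A_4^\alpha)$ $X$ has a compactly supported density in $C^\alpha(\mathbf R^d)$.

Here $C^0$ means continuous. For an integer $k\ge0$ and $k<\alpha\le k+1$, $C^\alpha$ means that the derivatives of order $k$ are $(\alpha-k)$-Hölder. Define
$$\nu(\alpha)=\frac{(1+\alpha)(d+p)}{d\,(d+p+\alpha)},\qquad \alpha^*=\frac{d+p}{d+p-2}.$$
The function $\nu$ is increasing, with $\nu(0)=1/d$ and $\nu(\alpha^*)=2/d$.

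**Theorem 4.** *Assume $(\mathcal A_{1\to3})$, and take any optimal grids.*

*(a) Under $(\mathcal A_4^\alpha)$, $\theta_N=o(N^{-\nu(\alpha)})$ if $\alpha<\alpha^*$, and $\theta_N=O(N^{-2/d})$ if $\alpha\ge\alpha^*$.*

*(b) If $p=2$, then $\theta_N=O(N^{-2/d})$ without any assumption of a density.*

Part (b) is the classical stationarity argument and is included for comparison. Both parts are proved in Appendix A.3.

For the lower bounds, fix a positive definite matrix $\Sigma_0$ and a vector $\beta\ne0$ that is **not an eigenvector** of $\Sigma_0$. We call *linear example* a model
$$Y=\beta'X+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,1),\quad\sigma>0,$$
with two slices $\{Y>y_0\}$ and $\{Y\le y_0\}$, in which $X$ has a continuous, compactly supported, elliptical density and $\Sigma$ is a multiple of $\Sigma_0$. Every linear example satisfies $(\mathcal A_{1\to3})$. Our main result is the following.

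**Theorem 5.** *Let $p\ne2$ and $0\le\alpha<\alpha^*$, and let $(u_N)$ be any positive sequence tending to $0$. There is a linear example with a density of class $C^\alpha$ such that, for every choice of optimal grids,*
$$\limsup_{N\to\infty}\frac{\theta_N}{u_N\,N^{-\nu(\alpha)}}=\infty .$$

Take $\alpha=0$. For $p\ne2$, the $O$ in the bound of AGS can thus be replaced by $o$, and no explicit factor tending to zero can be gained. Further smoothness stops helping at $\alpha^*$:

**Theorem 6.** *For every $p\ge1$ there is a linear example with a $C^\infty$ density such that $\liminf_N N^{2/d}\theta_N>0$ for every choice of optimal grids.*

Appendices A.4 and A.5 prove these two theorems. The best exponent valid throughout each class of models is therefore as follows.

| Assumptions | $p\neq2$ | $p=2$ |
|---|---|---|
| $(\mathcal A_{1\to2})$ | $1/d$ | in $[1/d,\,2/d]$, not determined here |
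| $(\mathcal A_{1\to3})$ | $1/d$ | $2/d$ |
| $(\mathcal A_{1\to3})$ and $(\mathcal A_4^\alpha)$ | $\min\{\nu(\alpha),2/d\}$ | $2/d$ |

For instance, with $d=2$ and $p=1$, the exponent is $1/2$ for continuous densities and $3/4$ for Lipschitz densities. It reaches $1$ exactly at $\alpha=3$.

## 4 Forecasting

Let $\beta_N$ be a principal eigenvector of $\Sigma^{-1}\hat\Gamma_N$ with $|\beta_N|=|\beta|$ and $\beta_N'\beta\ge0$. AGS quantize $\beta_N'X$ and $Y$ optimally with $m$ points each. For Lipschitz functions of $Y$, they bound the forecasting error by $C(N^{-1/d}+m^{-1})$. For the identity function, this error is
$$\mathcal E_{N,m}=\Big\|\mathbf E[Y|\beta'X]-\mathbf E\big[\hat Y^m\,\big|\,\widehat{\beta_N'X}^m\big]\Big\|_1 .$$

**Theorem 7.** *In every linear example there are $c,C>0$ such that, for all large $N$ and all $m$,*
$$c\,(\theta_N+m^{-1})\le\mathcal E_{N,m}\le C\,(\theta_N+m^{-1}).$$

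The proof is in Appendix A.6. Thus the term $m^{-1}$ is exact, and the lower bounds of Theorems 5 and 6 hold for the forecast, however large $m$ is.

## 5 Construction of the main example

Rescale $\Sigma_0$ so that $\beta'\Sigma_0\beta=1$, and put $R(x)=(x'\Sigma_0^{-1}x)^{1/2}$. A density of the form $F(R(x))$ is elliptical, with covariance proportional to $\Sigma_0$. We have $\beta'x\le R(x)$. The only point with $\beta'x=R(x)=1$ is $x_0=\Sigma_0\beta$, and $\nabla R(x_0)=\beta$.

Since $\beta$ is not an eigenvector, there is a unit vector $v$ with
$$v'\Sigma_0\beta=0,\qquad v'\beta>0.$$
By continuity we can fix $\omega\in(0,1/4)$ such that
$$v'\nabla R>0\quad\text{on the cap }\{\beta'x\ge1,\ R(x)\le1+3\omega\}.\tag{6}$$

**The regression.** We take $y_0=1+\omega$. The upper slice then has conditional probability $g(\beta'x)$, where $g(t)=\Phi((t-1-\omega)/\sigma)$. Given a small $\tau\in(0,1/4]$, we choose $\sigma$ so that $g(1)\le\tau$.

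**The background.** Let $I_1,I_2,\dots$ be disjoint nondegenerate closed intervals in $(1+2\omega,1+3\omega)$, accumulating only at $1+3\omega$. Let $J_k$ be the middle third of $I_k$. Take a smooth $F_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$, is at most $\tau$ on $[1,\infty)$, and vanishes exactly on $\bigcup_kI_k\cup[1+3\omega,\infty)$.

**The layers.** Let $\varphi_0$ and $\varphi_1$ be smooth probability densities supported in $[-\kappa,\kappa]$ and $[L,L+1]$ respectively, with $\varphi_1\le2$. Put $\varphi=\varphi_0+\eta\varphi_1$. Layer $k$ has an amplitude $A_k\in(0,1]$ and is tuned to a grid size $N_k$. Its scale $s=s_k$ is defined by
$$A_k\,s^{d+p+\alpha}=N_k^{-1-p/d},\tag{7}$$
and its profile is
$$F_k(t)=A_ks^\alpha\sum_{i=1}^{\lfloor|J_k|/(Ms)\rfloor-1}\varphi\Big(\frac{t-r_i}{s}\Big),\qquad r_i=\min J_k+iMs .$$
The constants $L,M$ (large) and $\eta,\kappa,\tau$ (small) are fixed in Appendix A.4. The density of $X$ is proportional to
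$$\rho=\sum_{k\ge0}\rho_k,\qquad\rho_k=F_k(R).$$

A layer thus consists of thin *heavy shells* $\mathcal H_i=\{|R-r_i|\le\kappa s\}$, each accompanied by a *light shell* $\mathcal L_i=\{Ls\le R-r_i\le(L+1)s\}$ on its outer side.

The idea is that a light shell is too light to receive grid points of its own. It is served from the neighbouring heavy shell, and it pulls the grid points outwards. By (2), this pull is weaker than its effect on the cell means if $p<2$, and stronger if $p>2$. The resulting displacement is normal to the ellipsoids, and (6) makes it visible to SIR.

## 6 Concluding remarks

Under $(\mathcal A_{1\to3})$, quadratic grids are the only $\mathbf L^p$-optimal grids that guarantee the second-order rate for every law. Among compactly supported $C^\alpha$ densities, any other $p$ guarantees it exactly when $\alpha\ge(d+p)/(d+p-2)$.

We do not determine the exponent for $p=2$ with merely measurable slice probabilities. Our lower bounds also leave out the case where $\beta$ is an eigenvector of $\Sigma$, which includes standardized covariates. Like the theorems of AGS, our results concern the quantization error at the population level and do not include sampling error.

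## A Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Lemma 2

Since the support is infinite, an optimal $N$-grid has exactly $N$ points, each serving positive mass. A point outside $B_0$ could be improved by projecting it on $B_0$, so the grid lies in $B_0$.

Consider an optimal $(N+1)$-grid, and let $\delta_a$ be the distance from $a$ to the nearest other grid point. The balls $B(a,\delta_a/2)$ are disjoint, so $\sum_a\delta_a^d\le C$. Covering $B_0$ by small balls gives $Q_{N+1}\le Ch^p$. By Markov's inequality, some $a$ satisfies simultaneously
$$\delta_a\le Ch,\qquad\mu(\pi=a)\le C/N,\qquad\int_{\{\pi=a\}}\Delta^pd\mu\le Ch^p/N .$$
Deleting this point shows that $Q_N-Q_{N+1}\le Ch^{d+p}$.

On the other hand, if $t\le\Delta(x)$, adding $x$ to a grid lowers its distortion by at least $(3^p-1)(t/4)^p\mu(B(x,t/4))$. This proves (a).

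For (b), a volume comparison shows that every grid of $N-1$ points leaves a point $x$ with $\Delta(x)\ge ch$ and $B(x,ch/4)\subset B_1$. Adding $x$ gives $Q_{N-1}-Q_N\ge K_1h^{d+p}$. Deleting a point from an optimal $N$-grid costs at least $Q_{N-1}-Q_N$. $\Box$

### A.2 Proof of Theorem 3

For bounded $\psi$, put $e_N(\psi)=\mathbf E[(X-\hat X^N)\psi(X)]$. Let $\psi_j(x)=g_j(\beta'x)-P_j$.

**Lemma 8.** *Under $(\mathcal A_{1\to2})$ and for large $N$, $\theta_N\le C\max_j|e_N(\psi_j)|$. If $H=2$ and $v'\Sigma\beta=0$, then also $\theta_N\ge c\,|v'e_N(\psi_1)|$.*

*Proof.* By ellipticity, each $m_j=\mathbf E[X\psi_j(X)]$ is a multiple of $\Sigma\beta$. By $(\mathcal A_2)$, one of them is nonzero. Since $\epsilon$ is independent of $X$,
$$\hat\Gamma_N=\sum_jP_j^{-1}\big(m_j-e_N(\psi_j)\big)\big(m_j-e_N(\psi_j)\big)'.$$
We have $e_N(\psi_j)\to0$. So the symmetric matrix $\Sigma^{-1/2}\hat\Gamma_N\Sigma^{-1/2}$ is within $C\max_j|e_N(\psi_j)|$ of a fixed positive semidefinite matrix of rank one, whose range is spanned by $\Sigma^{1/2}\beta$. The first claim follows from the perturbation bound for a simple eigenvalue.

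If $H=2$, then $\psi_2=-\psi_1$, and $\xi_N=\Sigma^{-1}(m_1-e_N(\psi_1))$ is a bounded principal eigenvector. Since $\Sigma v\perp\beta$,
$$|\Sigma v|\,|\xi_N|\sin\theta_N\ge|v'\Sigma\xi_N|=|v'e_N(\psi_1)|.\qquad\Box$$

It remains to show that $e_N(\psi)=o(h)$ when $|\psi|\le1$. The variables $\Delta(X)/h$ are uniformly integrable. For $p>1$ this follows from Theorem 1(a). For $p=1$, $X$ is bounded and it follows from (4).

Write the law of $X$ as $\mu=\rho\,dx+\mu_s$ with $\mu_s$ singular. By Theorem 1(a),
$$\int\Delta^pd\mu_s\le Q_N(\mu)-Q_N(\rho\,dx)=o(h^p).$$
For $T>0$, the function $\frac12\min(\Delta,Th)^2$ has gradient $(x-\pi(x))\mathbf 1_{\Delta<Th}$ almost everywhere. Integrating by parts against any $\xi\in C_c^\infty$ gives
$$|e_N(\psi)|\le\int\Delta\,d\mu_s+\int_{\{\Delta\ge Th\}}\Delta\,d\mu+Th\int|\psi\rho-\xi|+T^2h^2\int|\nabla\xi| .$$
Divide by $h$. Let $N\to\infty$, then $\xi\to\psi\rho$ in $\mathbf L^1$, and then $T\to\infty$. $\Box$

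### A.3 Proof of Theorem 4

For (b), stationarity gives
$$e_N(\psi_j)=\mathbf E\big[(X-\hat X^N)(\psi_j(X)-\psi_j(\hat X^N))\big].$$
This is $O(h^2)$ by Theorem 1(a), and Lemma 8 concludes.

For (a), the case $\alpha=0$ is Theorem 3, and the case $\alpha>\alpha^*$ reduces to $\alpha=\alpha^*$. The other cases follow from Lemmas 2 and 8 and the next lemma. We state it for grids that need not be optimal, because it will be applied later to a part of a density.

**Lemma 9.** *Let $\alpha>0$, and let $\rho\ge0$ be of class $C^\alpha$ and supported in $B_0$. Define $s$ by $s^{d+p+\alpha}=h^{d+p}$, so that $s^{1+\alpha}=N^{-\nu(\alpha)}$. The following statements hold uniformly over grids in $B_0$ that satisfy (3) for $\rho\,dx$ with a given $K$.*

*(i) There are constants $\Lambda$ and $C$ such that, on $U=\{\rho\ge\Lambda s^\alpha\}$,*
$$\Delta\le Ch\,\rho^{-1/(d+p)}=Cs\,(s^\alpha/\rho)^{1/(d+p)}.$$

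*(ii) Uniformly over functions $\psi$ with given bounds on the supremum and the Lipschitz constant, $\int(x-\pi(x))\psi\rho\,dx$ is $o(s^{1+\alpha})$ if $\alpha<\alpha^*$, and $O(h^2)$ if $\alpha=\alpha^*$.*

*Proof.* (i) On $B(x,t/4)$, the function $\rho$ is within $Ct^\alpha$ of its Taylor polynomial $P$ at $x$. By equivalence of norms on polynomials of bounded degree, the average of $|P|$ over this ball is at least $c|P(x)|=c\rho(x)$. So there is $c_0>0$ such that
$$\int_{B(x,t/4)}\rho\ge c\,t^d\rho(x)\quad\text{for }t\le c_0\rho(x)^{1/\alpha}.$$
Apply (3) with $t=\min\{\Delta(x),c_0\rho(x)^{1/\alpha}\}$ to get $t^{d+p}\rho(x)\le Cs^{d+p+\alpha}$. If $x\in U$ and $\Lambda$ is large, this excludes $t=c_0\rho(x)^{1/\alpha}$. Hence $t=\Delta(x)$, which proves (i).

(ii) If $\alpha>1$, let $\tilde\rho=\rho$. If $\alpha\le1$, let $\tilde\rho$ be a mollification of $\rho$ at scale $s$, so that $|\nabla\tilde\rho|\le Cs^{\alpha-1}$. Enlarging $\Lambda$, we have $|\tilde\rho-\rho|\le\Lambda s^\alpha$. Put
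$$\rho^\sharp=(\tilde\rho-2\Lambda s^\alpha)_+,\qquad\rho^\flat=\rho-\rho^\sharp .$$
Then $\{\rho^\sharp>0\}\subset U$ and $0\le\rho^\flat\le\min(\rho,3\Lambda s^\alpha)$.

*The part $\rho^\flat$.* By (i) and (4), for every $T>0$,
$$s^{-1-\alpha}\int\Delta\rho^\flat\le C\int_U(s^\alpha/\rho)^{1/(d+p)}+T\Lambda\,\mathrm{vol}\{0<\rho<\Lambda s^\alpha\}+CT^{1-d-p}.$$
The three terms account for $U$, for $U^c\cap\{\Delta\le Ts\}$ and for $\{\Delta>Ts\}$. The first two tend to $0$ by dominated convergence. Since $T$ is arbitrary, $\int\Delta\rho^\flat=o(s^{1+\alpha})$.

*The part $\rho^\sharp$.* By (5) and (4), its contribution is at most $Ch^2+C\int_U\Delta^2|\nabla\tilde\rho|$. If $\alpha\le1$, (i) bounds the last integral by
$$Cs^{1+\alpha}\int_U(s^\alpha/\rho)^{2/(d+p)}=o(s^{1+\alpha}).$$
If $\alpha>1$, write $|\nabla\rho|=\alpha\rho^{1-1/\alpha}|\nabla\rho^{1/\alpha}|$. Then (i) gives
$$\int_U\Delta^2|\nabla\rho|\le Cs^{1+\alpha}\int_U(s^\alpha/\rho)^{1/\alpha-1/\alpha^*}\,|\nabla\rho^{1/\alpha}| .$$
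For a nonnegative $\rho\in C^\alpha$ with $\alpha>1$, the gradient of $\rho^{1/\alpha}$ is locally integrable. This follows from Ghisi and Gobbino (2013, Theorem 2.3), which sharpens a lemma of Colombini, Jannelli and Spagnolo. So the integral on the right is bounded if $\alpha=\alpha^*$, and tends to $0$ if $\alpha<\alpha^*$.

Finally, $h^2=s^{1+\alpha}$ if $\alpha=\alpha^*$, and $h^2=o(s^{1+\alpha})$ if $\alpha<\alpha^*$. $\Box$

### A.4 Proof of Theorem 5

We use the construction of Section 5. Let $\mu=\rho\,dx$, which has the same optimal grids as the law of $X$. Put $\psi(x)=g(\beta'x)-\mathbf E g(\beta'X)$.

We will always have $F_k\le\tau$ for $k\ge1$, so that
$$\mathbf 1_{R\le1/2}\le\rho\le\mathbf 1_{R\le2}.$$
Hence the constants $K$ and $K_1$ of Lemma 2 depend only on $d$, $p$ and the rescaled matrix $\Sigma_0$.

Fix $\lambda\ge1$ with $|x|/\lambda\le R(x)\le\lambda|x|$. The remaining constants are chosen in this order:

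1. $D\ge32\lambda$ is taken large in Step 1 below.
2. $L\ge2(\lambda D+1)$ is taken so that $(L/(2\lambda D))^{|p-2|}\ge2$. This is where $p\ne2$ is needed.
3. $D_1=D+\lambda(L+1)$ and $M=L+3+\lambda(D+D_1)$.
4. $\eta\le1$ is taken small in Step 2.
5. $\kappa\le1$ and $\tau$ are taken small in Step 4.

None of them depends on $k$.

**Lemma 10.** *There is $c_0>0$ with the following property. Fix $k$ and $A_k$. If $N_k$ is large enough, then whatever the other layers are, every optimal $N_k$-grid of $\mu$ satisfies*
$$\Big|\int v'(x-\pi(x))\,\psi\,\rho_k\,dx\Big|\ge c_0\,A_k|J_k|\,N_k^{-\nu(\alpha)}.$$

*Proof.* Write $N=N_k$ and $A=A_ks^\alpha$. By (7), $As^{d+p}=h^{d+p}$, and $s\to0$ as $N\to\infty$. We use polar coordinates $x=tz$ with $R(z)=1$. In them $dx=t^{d-1}dt\,\varsigma(dz)$, and $\varsigma(B(z,r))\ge cr^{d-1}$ for $r\le1$.

**Step 1: the shells are covered at scale $s$.** Let $x=t_0z_0\in\mathcal H_i$. The ball $B(x,Ds/4)$ contains every $tz\in\mathcal H_i$ with $|z-z_0|\le Ds/16$. Its mass is therefore at least $cAs(Ds)^{d-1}$, with $c$ independent of $\kappa$.

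If $\Delta(x)\ge Ds$, then (3) gives $cD^{d+p-1}\le K$. We choose $D$ so large that this is impossible. Every point of $\mathcal L_i$ is within $\lambda(L+1)s$ of $\mathcal H_i$. Thus
$$\Delta\le Ds\ \text{ on }\mathcal H_i,\qquad\Delta\le D_1s\ \text{ on }\mathcal L_i.\tag{8}$$

**Step 2: each relevant cell sees one pair of shells.** Call a grid point $a$ *active* if $\int_{V_a}\rho_k>0$. By (8), $R(a)$ is then within $\lambda D_1s$ of $J_k$. For large $N$, $a$ is therefore at distance at least $t_k=|J_k|/(2\lambda)$ from the two ellipsoids $\{R\in\partial I_k\}$.

For $y$ on these ellipsoids, $\int_{B(y,t_k/4)}\rho_0$ is positive and continuous in $y$, hence bounded below. By (3), $\Delta(y)<t_k$ for large $N$, so $y\notin V_a$. By convexity, $V_a\subset\{R\in I_k\}$. Thus $\mu=\rho_k\,dx$ on $V_a$.

Suppose that $V_a$ meets no heavy shell. By (8), its mass is at most $C\eta A(D_1s)^d$. Each point of a light shell is within $D_1s$ of a grid point whose cell meets a heavy shell, and that grid point is not $a$. Deleting $a$ therefore costs at most
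$$C\eta D_1^{d+p}As^{d+p}=C\eta D_1^{d+p}h^{d+p}.$$
We choose $\eta$ so that this contradicts Lemma 2(b).

Hence $V_a$ meets some $\mathcal H_i$, and $|R(a)-r_i|\le(\lambda D+1)s$. By (8) and the choice of $M$, the cell meets no shell with another index. Its mass lies in $V_a^{\mathcal H}=V_a\cap\mathcal H_i$ and $V_a^{\mathcal L}=V_a\cap\mathcal L_i$. On the latter set,
$$R(x)-R(a)\ge Ls/2,\qquad|x-a|\ge Ls/(2\lambda).\tag{9}$$

**Step 3: the displacement of each cell has a sign.** Put $\iota=\operatorname{sign}(2-p)$. For active $a$, let
$$\ell_a(x)=\nabla R(a)'(x-a),\qquad w(x)=\big(|x-a|/(Ds)\big)^{p-2}.$$
We claim that, for large $N$,
$$\iota\int_{V_a}\ell_a\,d\mu\ \ge\ \frac s2\,\mu(V_a^{\mathcal L})-3\kappa s\,\mu(V_a^{\mathcal H}).\tag{10}$$

On both parts of the cell, $\ell_a(x)=R(x)-R(a)+O(s^2)$. So $\ell_a\ge s$ on $V_a^{\mathcal L}$, and the oscillation of $\ell_a$ on $V_a^{\mathcal H}$ is at most $3\kappa s$. By (8), (9) and the choice of $L$,
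$$\iota(1-w)\le0\ \text{ on }V_a^{\mathcal H},\qquad\iota(1-w)\ge\tfrac12\ \text{ on }V_a^{\mathcal L}.$$
Equation (2) gives $\int_{V_a}w\ell_a\,d\mu=0$, and hence
$$\iota\int_{V_a}\ell_a\,d\mu=\int_{V_a}\iota(1-w)\,\ell_a\,d\mu.\tag{11}$$

If $\ell_a\le0$ throughout $V_a^{\mathcal H}$, then (10) follows from (11).

Otherwise $\ell_a$ takes a positive value on $V_a^{\mathcal H}$. It also takes a nonpositive value there, since $\int_{V_a}w\ell_a\,d\mu=0$. Hence $|\ell_a|\le3\kappa s$ on $V_a^{\mathcal H}$. For $p<2$ we have $\iota=1$, and (10) follows directly. For $p>2$ it follows from (11), because $0\le w\le1$ on $V_a^{\mathcal H}$.

**Step 4: summation.** Let $\mu_k=\int\rho_k$. Write $\psi=\psi^++\psi^0$, where $\psi^+(x)=(g(\beta'x)-g(1))_+$. Since $\mathbf P(R(X)>1)\le4^d\tau$, we have $\mathbf Eg(\beta'X)\le(1+4^d)\tau$. It follows that $|\psi^0|\le(1+4^d)\tau$.

On the annulus $\{1\le R\le1+3\omega\}$, decompose
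$$\psi^+v=\chi\,\nabla R+W,\qquad\chi=\psi^+\,\frac{v'\nabla R}{|\nabla R|^2}.$$
Both $\chi$ and $W$ are Lipschitz. The function $\psi^+$ vanishes where $\beta'x\le1$, and is at least $1/4$ where $\beta'x\ge1+\omega$. By (6), therefore, $0\le\chi\le C_1$ on the annulus, and $\chi\ge c_1>0$ where $\beta'x\ge1+\omega$. The constants $c_1$ and $C_1$ do not depend on $\eta,\kappa,\tau,\sigma$.

The field $W$ is tangent to the level sets of $R$, so $\operatorname{div}(\rho_kW)=\rho_k\operatorname{div}W$. By (5) and (8), its contribution to the integral is $O(s^2\mu_k)$.

In the normal part, replacing $\chi(x)\nabla R(x)$ by $\chi(a)\nabla R(a)$ on each active cell also costs $O(s^2\mu_k)$. Now multiply (10) by $\chi(a)$ and sum over $a$. With $\mathcal L=\bigcup_i\mathcal L_i$, we obtain
$$\iota\int v'(x-\pi(x))\,\psi^+\rho_k\,dx\ \ge\ \frac s2\int_{\mathcal L}\chi\,d\mu-3C_1\kappa s\mu_k-O(s^2\mu_k).$$

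Since $\mu(\mathcal L_i)\ge\eta\mu(\mathcal H_i)$, we have $\mu(\mathcal L)\ge\eta\mu_k/2$. The directions with $\beta'z\ge(1+\omega)/(1+2\omega)$ carry a fixed positive share of each shell, and $\beta'x\ge1+\omega$ on that share. So $\frac12\int_{\mathcal L}\chi\,d\mu\ge c_2\eta\mu_k$, with $c_2>0$ independent of $\kappa$ and $\tau$. Bounding the contribution of $\psi^0$ by (8), we get
$$\iota\int v'(x-\pi(x))\,\psi\rho_k\,dx\ \ge\ \big(c_2\eta-3C_1\kappa-(1+4^d)D_1\tau-O(s)\big)\,s\mu_k .$$

Choose $\kappa$ and $\tau$ so that the bracket is at least $c_2\eta/2$ for small $s$. Finally, $\mu_k\ge cA_ks^\alpha|J_k|/M$, and $s^{1+\alpha}\ge N^{-\nu(\alpha)}$ by (7). This proves the lemma. $\Box$

**Choice of the layers.** We complete the proof with a gliding hump argument. Set $N_0=1$, and suppose that layers $1,\dots,k-1$ have been chosen.

First choose $A_k\le2^{-k}$ so small that, whenever $s_k\le1$,
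$$F_k\le\tau\quad\text{and}\quad\int\rho_k\le2^{-k}/N_{k-1}.$$

Next we bound the contribution of the rest of the density to $\int v'(x-\pi(x))\psi\rho\,dx$ at grid size $N_k$.

- The function $\sum_{j<k}\rho_j$ is smooth and at most $\rho$. So every optimal grid of $\mu$ satisfies (3) for it. By Lemma 9(ii) with exponent $\alpha^*$, it contributes at most $C_kN_k^{-2/d}$, where $C_k$ is determined by the layers already chosen.
- The layers $j>k$ will have total mass at most $1/N_k$. They contribute at most $C/N_k$.

Since $\nu(\alpha)<2/d\le1$, we can choose $N_k>N_{k-1}$ so large that $s_k\le1$, that Lemma 10 applies, and that these two contributions total at most half of its lower bound. We also require $k\,u_{N_k}\le A_k|J_k|$.

The derivatives of order $j$ of $\rho_k$ are bounded by $C_jA_ks_k^{\alpha-j}$, with $C_j$ independent of $k$. Hence $\|\rho_k\|_{C^\alpha}\le CA_k$, and $\rho\in C^\alpha$. By Lemma 8, for all large $k$,
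$$\theta_{N_k}\ge c\,A_k|J_k|\,N_k^{-\nu(\alpha)}\ge c\,k\,u_{N_k}N_k^{-\nu(\alpha)}.\qquad\Box$$

### A.5 Proof of Theorem 6

Keep $R$, $x_0$ and $v$ from Section 5. Let $\rho=F(R)$ be a smooth probability density, where $F$ is constant near $0$, positive on $[0,1)$, proportional to $e^{-1/(1-t)}$ on $[1/2,1)$, and zero on $[1,\infty)$. Put $\zeta=2/(d+p)\le2/3$. All integrals below are over $\{R<1\}$.

For a smooth function $g$, let
$$\bar g=\mathbf Eg(\beta'X),\qquad\psi(x)=g(\beta'x)-\bar g,\qquad w=-v'\nabla(\psi\rho).$$
By (5), $v'e_N(\psi)=\frac12\int\Delta^2w$.

**Step 1: a criterion.** We show that there are $c_3,C_3>0$, independent of $g$, such that
$$\liminf_N h^{-2}\int\Delta^2w\ \ge\ c_3\int w_+\rho^{-\zeta}-C_3\int w_-\rho^{-\zeta}.\tag{12}$$

Since $d+p\ge3$, we can apply Lemma 9(i) with $\alpha$ so large that $s^\alpha\le h^{5/2}$. On $U$ we have $\Delta^2\le C_3h^2\rho^{-\zeta}$. Off $U$, $\Delta$ is bounded and $|w|\le C_g\rho^{9/10}=O(h^{9/4})$. This handles $w_-$.

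For $w_+$, take a cube $\mathcal C$ such that $\rho$ is positive and varies by a factor at most $2$ on the doubled cube. By Theorem 1(b), for large $N$ the doubled cube contains at most $CN\,\mathrm{vol}(\mathcal C)(\min_{\mathcal C}\rho)^{d/(d+p)}$ grid points. For small $c$, the balls of radius $ch(\min_{\mathcal C}\rho)^{-1/(d+p)}$ around them cover at most half of $\mathcal C$. For large $N$, the balls of this radius around the other grid points miss $\mathcal C$. Hence
$$\int_{\mathcal C}\Delta^2\ge c_3h^2\int_{\mathcal C}\rho^{-\zeta}.$$
Approximating $w_+$ from below by step functions on such cubes proves (12).

**Step 2: an exponential function satisfies the criterion.** Take $g(t)=e^{n^2(t-1)}$ with $n$ large. Put
$$b=\sqrt{1-\zeta},\qquad y=n(1-R(x)),\qquad z=n(1-\beta'x)\ge y,\qquad\Psi=z+b^2/y.$$
Abbreviate $g(\beta'x)$ to $g$. Up to factors bounded above and below independently of $n$, we have $\rho\asymp e^{-n/y}$ and $g\rho^{1-\zeta}\asymp e^{-n\Psi}$.

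Write $w=w^*+\bar g\,v'\nabla\rho$, where $w^*=-v'\nabla(g\rho)$. Then $|w^*|\le Cn^2(1+y^{-2})g\rho$ everywhere, and
$$w^*=n^2g\rho\,\big(y^{-2}\,v'\nabla R-v'\beta\big)\quad\text{where }R\ge1/2 .$$
Fix $b_1\in(b,1)$ such that $y_1=b_1+\sqrt{b_1^2-b^2}<1$. We make three estimates.

- On $G=\{\Psi\le2b_1\}$ we have $y\le y_1$ and $z\le2$. So $G$ shrinks to $x_0$ as $n\to\infty$, and $v'\nabla R\to v'\beta>0$ uniformly on $G$. Thus $w^*\ge cn^2g\rho$ on $G$ for large $n$. Moreover, $G$ contains the ball of radius $n^{-2}$ around $(1-b/n)x_0$, on which $n\Psi=2bn+O(1)$.
- Off $G$, we have $|w^*|\rho^{-\zeta}\le Cn^2(1+\Psi^2)e^{-n\Psi}\le Cn^2e^{-2b_1n}$.
- Since $g\rho\le Ce^{-n(y+1/y)}$, we have $\bar g\le Ce^{-2n}$. Also $|\nabla\rho|\rho^{-\zeta}$ is integrable.

Together these give
$$\int w_+\rho^{-\zeta}\ge cn^{2-2d}e^{-2bn}-Ce^{-2n},\qquad\int w_-\rho^{-\zeta}\le Cn^2e^{-2b_1n}.$$
As $b<b_1<1$, we can fix $n$ so that the right side of (12) is positive.

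**Step 3: passage to Gaussian noise.** This positivity is preserved under positive multiples of $g$ and under small perturbations in $C^1[-1,1]$. Take $y_0=n^2\sigma^2$, so that the upper slice has $g_\sigma(t)=\Phi((t-n^2\sigma^2)/\sigma)$.

By the asymptotics of Mills' ratio, the logarithmic derivative of $g_\sigma$ tends to $n^2$ uniformly on $[-1,1]$ as $\sigma\to\infty$. Hence $g_\sigma/g_\sigma(1)\to g$ in $C^1[-1,1]$. For large $\sigma$, (12) and Lemma 8 give the theorem. $\Box$

### A.6 Proof of Theorem 7

Let $Z=\widehat{\beta_N'X}^m$. We have $\mathbf E[Y|\beta'X]=\beta'X$ and $\mathbf E[Y|Z]=\mathbf E[\beta'X|Z]$. Therefore
$$\mathcal E_{N,m}\le\|Y-\hat Y^m\|_1+2\|\beta'X-Z\|_1 .$$
The first term is at most $C/m$ by Theorem 1(a) in dimension one. The second is at most $C(\theta_N+1/m)$, because $X$ is bounded and $|\beta_N-\beta|\le|\beta|\theta_N$.

For the lower bound, note that the forecast is a function of $\beta_N'X$ taking at most $m$ values. Since $\beta'X$ has a bounded density, $\mathcal E_{N,m}\ge c/m$.

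Next, choose a unit vector $e\perp\beta_N$ with $|\beta'e|=|\beta|\sin\theta_N$, and a fixed ball on which the density of $X$ is bounded below. Along each chord of this ball parallel to $e$, the forecast is constant, while $\beta'x$ has slope $\pm|\beta|\sin\theta_N$. On a chord of length $l$, the integral of their absolute difference is at least $l^2|\beta|\sin\theta_N/4$. Integrating over the chords gives $\mathcal E_{N,m}\ge c\,\theta_N$. $\Box$

## Bibliography

Azaïs, R., Gégout-Petit, A. and Saracco, J. (2012). Optimal quantization applied to sliced inverse regression. *J. Statist. Plann. Inference* 142, 481–492. Theorem numbers refer to arXiv:1101.2121.

Duan, N. and Li, K.-C. (1991). Slicing regression: a link-free regression method. *Ann. Statist.* 19, 505–530.

Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* (5) 12, 1001–1021. arXiv:1107.2694.

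Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Lecture Notes in Mathematics 1730, Springer.

Graf, S., Luschgy, H. and Pagès, G. (2008). Distortion mismatch in the quantization of probability measures. *ESAIM Probab. Stat.* 12, 127–153.

Graf, S., Luschgy, H. and Pagès, G. (2012). The local quantization behavior of absolutely continuous probabilities. *Ann. Probab.* 40, 1795–1828.

Lemaire, V., Montes, T. and Pagès, G. (2020). New weak error bounds and expansions for optimal quantization. *J. Comput. Appl. Math.* 371, 112670.

Marco, D. and Neuhoff, D. L. (2005). The validity of the additive noise model for uniform scalar quantizers. *IEEE Trans. Inform. Theory* 51, 1739–1755.

Pagès, G. (1998). A space quantization method for numerical integration. *J. Comput. Appl. Math.* 89, 1–38.
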